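# Sharp Bounds for Non-Convex Federated Averaging Under Third-Order Smoothness and the Averaging Trap

Claude

*Autonomous unpublished manuscript*

## Abstract

The *iterate bias* of Glasgow, Yuan and Ma is the difference between the mean SGD iterate and the gradient descent iterate. On convex objectives it grows polynomially in time and determines the rate of Federated Averaging (FedAvg). We ask how long it stays small without convexity, and what this costs FedAvg.

For an objective with $H$-Lipschitz gradient, $Q$-Lipschitz Hessian and initial gap $B$, both answers are governed by $\rho=\min\{H,(Q^2B)^{1/3}\}$. The worst-case bias grows exponentially at rate $\Theta(\rho)$. After $R$ rounds, the squared gradient norm of FedAvg obeys the known convex bound plus one new term, $\rho B/R$ divided by a logarithm. No gradient bound is needed. Our lower bound matches up to constants outside one range of noise levels, and up to a logarithm inside it.

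In particular, as the number $K$ of local steps grows, the error of two or more identical clients is $\Theta(\rho B/(R\log K))$, while a single client achieves $O(K^{-1/2})$. The cause is a trap in which averaging undoes the work of every round. A simple stopping rule avoids the trap.

## 1 Introduction

FedAvg (McMahan et al., 2017), or Local SGD (Stich, 2019), lets $M$ clients train one model while communicating rarely. We consider the homogeneous problem of minimizing $F(x)=\mathbb E f(x;\xi)$. In each of $R$ rounds, every client starts from the server point $x^{(r,0)}$ and takes $K$ SGD steps on fresh samples. The server then averages:

$$
x_m^{(r,k+1)}=x_m^{(r,k)}-\eta\nabla f\big(x_m^{(r,k)};\xi_m^{(r,k)}\big),\qquad
\bar x^{(r,k)}=\frac1M\sum_m x_m^{(r,k)},\qquad x^{(r+1,0)}=\bar x^{(r,K)}.
$$

For non-convex $F$, the goal is an averaged iterate with $\|\nabla F(\bar x^{(r,k)})\|<\epsilon$.

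Glasgow et al. (2022) explain the convex rate of FedAvg through the iterate bias. They show that it is $\Theta(\eta^2k^{3/2}H\sigma)$ after $k$ small steps with noise level $\sigma$, and $\Theta(\eta^3k^2Q\sigma^2)$ under third-order smoothness. These bounds use convexity to keep the clients together.

Their non-convex theorem keeps the clients together with a global gradient bound $G$ instead. Its drift term does not improve with $K$, and it comes with no lower bound. Yet without noise FedAvg is gradient descent, and every local step counts fully. This suggests the following question.

*Without convexity, for how long does the mean of SGD follow gradient descent, and does FedAvg fail once its rounds last longer than that?*

We first show that the worst-case bias grows like $e^{\Theta(\rho\eta k)}$, where

$$\rho=\min\{H,\;(Q^2B)^{1/3}\}.$$

Thus third-order smoothness limits the exponent, however large $H$ is. This gives an upper bound for FedAvg with no gradient bound and no convexity assumption (Theorem 4.1).

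We then show that longer rounds do fail (Theorem 3.1). A large bias at one saddle point is not enough for this, because the average of finitely many clients fluctuates and can leave the saddle. We construct a smooth objective on which the failure repeats in every round, already for two clients.

Finally, we show that the new term comes from unconditional averaging. If the server adopts a client that has moved far, and averages otherwise, then $\rho$ is replaced by $\sqrt{Q\epsilon}$ (Theorem 4.3).

**Table 1: Rounds needed for gradient norm $\epsilon$**, for small $\epsilon$ and finite $Q$. Every row also contains $\frac{HB}{K\epsilon^2}+\frac{HB\sigma^2}{MK\epsilon^4}$. The logarithms $\Lambda,\Lambda'$ are defined in (1).

| Result | Additional rounds |
|---|---|
| Minibatch SGD (Ghadimi and Lan, 2013) | $\frac{HB}{\epsilon^2}$ |
| FedAvg (Koloskova et al., 2020) | $\frac{HB\sigma}{\sqrt K\epsilon^3}+\frac{HB}{\epsilon^2}$ |
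| FedAvg, convex (Glasgow et al., 2022) | $\frac{B\sqrt Q\sigma}{\sqrt K\epsilon^{5/2}}$ |
| FedAvg, gradient bound $G$ (Glasgow et al., 2022) | $\frac{B\sqrt Q(G+\sigma)}{\epsilon^{5/2}}$ |
| **FedAvg, upper bound (Theorem 4.1)** | $\frac{B\sqrt Q\sigma}{\sqrt K\epsilon^{5/2}}+\frac{\rho B}{\Lambda'\epsilon^2}$ |
| **FedAvg, lower bound (Theorem 3.1)** | $\frac{B\sqrt Q\sigma}{\sqrt K\epsilon^{5/2}}+\frac{\rho B}{\Lambda\epsilon^2}$ |
| **Guarded FedAvg, up to logarithms (Theorem 4.3)** | $\frac{B\sqrt Q\sigma}{\sqrt K\epsilon^{5/2}}+\frac{B\sqrt Q}{\epsilon^{3/2}}$ |

### 1.1 Related Work

**FedAvg analysis.** The convex homogeneous rate was settled by Khaled et al. (2020), Woodworth et al. (2020) and Glasgow et al. (2022). Yuan and Ma (2020) showed the benefit of third-order smoothness. Patel et al. (2024) treat convex heterogeneous problems, and Mangold et al. (2025) expand the stationary bias.

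For non-convex objectives, Cheng and Glasgow (2025) and Luo et al. (2025) show that local steps help under global weak convexity. Our $\rho$ plays the role of their weak convexity constant, but it is derived from $Q$ and $B$ and is valid only near a sublevel set. Patel et al. (2022) use variance reduction, which requires a stronger oracle. We know of no published lower bound for non-convex FedAvg under third-order smoothness.

**Ideas used here.** Zhang et al. (2016) observed that one-shot averaging fails when clients enter different wells. Our trap makes such a failure recur. It uses a slow passage through a pitchfork bifurcation, during which noise erases the initial condition (Berglund and Gentz, 2002).

Orthogonal noise and the use of a quadratic to rule out large steps follow Drori and Shamir (2020). Using one block of coordinates for each range of step sizes follows Woodworth et al. (2020). Lemma A.1 is a standard argument (Nesterov and Polyak, 2006). The stopping rule in Theorem 4.3, and the splitting into convex and concave subspaces in its proof, are adapted from the single-machine analysis of Fang et al. (2019).

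### 1.2 Organization and Notation

Section 2 bounds the bias and describes the trap. Sections 3 and 4 state the lower and upper bounds for FedAvg. The appendices contain the proofs.

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. The symbols $c,C$ and $O(\cdot)$ denote or hide positive absolute constants. The length of a round is $\tau=\eta K$.

## 2 Setup and Technical Overview: Iterate Bias Without Convexity

**Assumption 1.** The function $F$ is twice continuously differentiable, and:

- (a) $\|\nabla^2F\|\le H$, and $\nabla^2F$ is $Q$-Lipschitz. We allow $Q=\infty$.
- (b) $F(x^{(0,0)})-F^*\le B$, where $F^*=\inf F$.
- (c) For every $x$, $\mathbb E\nabla f(x;\xi)=\nabla F(x)$ and $\|\nabla f(x;\xi)-\nabla F(x)\|_8\le\sigma$, where $\sigma>0$.

For a target accuracy $\epsilon$, define

$$
\begin{gathered}
\nu=\frac{\sigma}{\sqrt K},\qquad \delta=\max\Big\{\frac\epsilon H,\sqrt{\frac\epsilon Q}\Big\},\qquad \Gamma=\max\Big\{\epsilon,\frac{\rho^2}Q\Big\},\\
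\Lambda=\log\Big(e+\frac\Gamma\nu\Big),\qquad \Lambda'=\log\Big(e+\frac{\sqrt{\epsilon\Gamma}}\nu\Big).
\end{gathered}\tag{1}
$$

The length $\delta$ is how far the clients can spread before their mean gradient is wrong by $\epsilon$.

We assume that $\epsilon$ is small enough that $H\delta^2\le B$. This means $\epsilon^2\le HB$ and $\epsilon\le BQ/H$. It implies

$$\rho\delta=\sqrt{\epsilon\Gamma}.\tag{2}$$

Indeed, (2) is immediate if $\rho=H$. Otherwise $\epsilon\le\rho^3/(HQ)\le\rho^2/Q$, so $\Gamma=\rho^2/Q$ and $\delta=\sqrt{\epsilon/Q}$.

### 2.1 The Growth Rate of the Bias

Let $x_k$ and $z_k$ be the iterates of SGD and gradient descent with step size $\eta$, both started at $x^{(0,0)}$. The iterate bias is $\mathbb Ex_k-z_k$.

**Theorem 2.1.** *Under Assumption 1, if $\eta\le1/H$ and $H\eta^2k\sigma^2\le B$, then*

$$\|\mathbb Ex_k-z_k\|\le Ce^{8\rho\eta k}\min\{\eta^2k^{3/2}H\sigma,\ \eta^3k^2Q\sigma^2\}.$$

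So the convex bounds remain valid for time $1/\rho$. The reason is that negative curvature much stronger than $\rho$ would force $F$ below $F^*$. The exponent has the right order.

**Theorem 2.2.** *Let $Q^2B\le H^3$. For every $K$ there is an instance satisfying Assumption 1 such that, whenever $\eta\le 1/H$, $2\le k\le K$ and $H\eta^2k\sigma^2\le B$,*

$$\|\mathbb Ex_k-z_k\|\ge c\min\{e^{c\rho\eta k}\eta^3k^2Q\sigma^2,\ \rho/Q\}.$$

### 2.2 The Trap in Continuous Time

This subsection gives intuition only. Let $u$ be a scalar, and let $y$ be a high-dimensional vector that receives all the noise. Near the axis $y=0$, take the objective

$$-u+\tfrac12a(u)\|y\|^2,$$

where $a$ decreases from $1$ to $-1$. Stretch the $u$-axis so that $u$ moves at speed about $1/n$. Each noise vector is orthogonal to the past, so $v=\|y\|$ evolves deterministically:

$$\tfrac{d}{dt}v^2=-2a(u)v^2+\theta .$$

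Here $\theta$ is the noise intensity. If $n\gtrsim\log(1/\theta)$, a long round has three stages.

1. **Forgetting.** While $a=1$, the common starting vector shrinks below the noise level.
2. **Splitting.** Once $a=-1$, each client amplifies its own noise. The clients leave the axis in nearly orthogonal directions.
3. **Rewinding.** Far from the axis, the clients enter a valley that carries $u$ back to its starting value.

The average of $M$ orthogonal vectors of equal length is $\sqrt M$ times shorter than each of them. So averaging takes the model out of the valley and returns it to the region where the round began.

## 3 Lower Bound Results

**Theorem 3.1.** *Let $K,M\ge2$ and $H\delta^2\le cB$. Suppose that*

$$1\le R\le\frac{cB}{\epsilon^2}\left(\frac HK+\frac{H\sigma^2}{MK\epsilon^2}+\frac\nu\delta+\frac\rho\Lambda\right).\tag{3}$$

*There is an instance satisfying Assumption 1, with bounded additive noise, for which the following holds with probability at least $0.99$. For every step size $\eta>0$, every averaged iterate of the $R$ rounds satisfies $\|\nabla F(\bar x^{(r,k)})\|\ge\epsilon$.*

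The instance does not depend on $\eta$. Since the noise is additive, each sample function is as smooth as $F$.

### 3.1 Interpretation of Theorem 3.1

Solving (3) for $\epsilon^2$ gives the rate

$$
\frac{HB}{KR}+\frac{\sigma\sqrt{HB}}{\sqrt{MKR}}
+\min\left\{\frac{(HB\sigma)^{2/3}}{K^{1/3}R^{2/3}},\ \frac{B^{4/5}\sigma^{4/5}Q^{2/5}}{K^{2/5}R^{4/5}}\right\}
+\frac{\rho B}{R\Lambda}.
$$

The first two terms would be present even with communication after every step. The third comes from the polynomial growth of the bias, and its second branch is the convex bound of Glasgow et al. (2022).

The fourth term comes from the trap. It does not depend on $M$, and it decreases only logarithmically in $K$ and $1/\sigma$.

### 3.2 Constructing the Lower Bound

The instance is a sum of four functions on disjoint coordinates.

- A linear *ramp* defeats step sizes that are too small to cross it.
- A quadratic *bowl* defeats step sizes that are unstable or leave too much noise.
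- A *drift block* defeats rounds in which noise alone spreads the clients beyond $\delta$.
- The *trap* defeats the remaining rounds with $\tau\gtrsim\Lambda/\rho$.

Appendix B gives the details.

## 4 Upper Bounds for Non-Convex FedAvg

Let $\hat x=\bar x^{(r,k)}$ for uniformly random $0\le r<R$ and $0\le k<K$.

**Theorem 4.1.** *Suppose Assumption 1 holds, $H\delta^2\le B$, and*

$$R\ge\frac{CB}{\epsilon^2}\left(\frac HK+\frac{H\sigma^2}{MK\epsilon^2}+\frac\nu\delta+\frac\rho{\Lambda'}\right).\tag{4}$$

*Then FedAvg with $\eta=100B/(KR\epsilon^2)$ satisfies $\|\nabla F(\hat x)\|<\epsilon$ with probability at least $0.9$.*

The bounds (3) and (4) agree up to constants in two ranges. If $\nu\le\epsilon$, then $\Lambda'\le\Lambda\le2\Lambda'$. If $\nu\ge\sqrt{\epsilon\Gamma}$, then the third term dominates the fourth, by (2). For $Q=\infty$ these ranges cover all cases. In the remaining range, the bounds differ by at most $O(\log(e\Gamma/\epsilon))$.

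**Corollary 4.2.** *Fix $H,Q,B,\sigma,R$ and $M\ge2$. Let $\epsilon_K$ be the infimum of the accuracies that some step size guarantees for $\hat x$, with probability $0.9$, on all instances satisfying Assumption 1. Then for all large $K$,*

$$\epsilon_K^2=\Theta\left(\frac{\min\{HB,\ Q^{2/3}B^{4/3}\}}{R\log K}\right).$$

To see this, take $\epsilon^2$ of the stated order. Then $\Lambda$ and $\Lambda'$ are $(\frac12+o(1))\log K$, and the first three terms in (3) and (4) are negligible. For $M=1$, ordinary SGD gives $\epsilon_K^2=O(K^{-1/2})$. So at fixed $R$, a second client raises the required $K$ from polynomial to exponential in $1/\epsilon^2$.

**Comparison with earlier bounds.** If $\|\nabla F\|\le G$ everywhere, Landau's inequality gives $\|\nabla^2F\|\le\sqrt{2GQ}$. We may then take $\rho\le H\le\sqrt{2GQ}$, so

$$\frac{\rho B}{\epsilon^2}\le\frac{HB}{\epsilon^2}\le\sqrt{\frac{2\epsilon}G}\cdot\frac{B\sqrt Q\,G}{\epsilon^{5/2}} .$$

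Thus Theorem 4.1 improves the $G$-dependent term of Glasgow et al. by a factor of order at least $\sqrt{G/\epsilon}$. The same display shows that their non-convex bound does not improve on minibatch SGD. In exchange for dropping $G$, we assume eighth moments rather than fourth, and our guarantee holds in probability.

Our bound can improve on minibatch SGD. For example, take $B=Q=\sigma=1$, $H=K=1/\epsilon$ and $M=\epsilon^{-2}$. FedAvg needs $O(\epsilon^{-2})$ rounds. The corresponding rates of minibatch SGD and single-machine SGD are $\epsilon^{-3}$ and $\epsilon^{-4}$.

### 4.1 Avoiding the Trap

*Guarded FedAvg* with radius $D$ makes one change. A client stops as soon as its distance from $x^{(r,0)}$ exceeds $D$. If some client has stopped, the server adopts the final point of one such client. Otherwise it averages. The output $\hat x$ is a uniformly random averaged iterate from the rounds in which no client stopped.

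**Theorem 4.3.** *Suppose Assumption 1 holds, $Q<\infty$, and $\|\nabla f(x;\xi)-\nabla F(x)\|\le\sigma$ almost surely. Let $\iota=\log(1000MKR)$. Assume $MK\epsilon^2\ge C\iota\sigma^2$ and*

$$R\ge\frac{CB}{\epsilon^2}\left(\frac HK+\frac{\iota H\sigma^2}{MK\epsilon^2}+\iota\nu\sqrt{\frac Q\epsilon}+\sqrt{Q\epsilon}\right).\tag{5}$$

*Then guarded FedAvg with $\eta=100B/(KR\epsilon^2)$ and $D=\frac14\sqrt{\epsilon/Q}$ satisfies $\|\nabla F(\hat x)\|<\epsilon$ with probability at least $0.9$.*

If the condition on $MK$ fails, the second term of (4) already dominates the trap term up to a factor $O(\iota)$. For $\nu\ge\epsilon$, the bound (5) equals the convex bound up to logarithms. For $\nu=\epsilon$ and enough clients, with the other parameters fixed, it gives $\tilde O(\epsilon^{-3/2})$ rounds. Plain FedAvg then needs $\tilde\Omega(\epsilon^{-2})$.

## 5 Conclusion

Without convexity, the worst-case iterate bias grows at rate $\rho=\min\{H,(Q^2B)^{1/3}\}$. Rounds that outlast this growth can trap FedAvg, and this determines its worst-case rate.

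A logarithmic gap remains when $\epsilon<\nu<\sqrt{\epsilon\Gamma}$. Our lower bound concerns constant step sizes and averaged iterates, and it uses dimension polynomial in $MKR$. We have not treated step-size schedules or fixed dimension.

## Appendix A: Proofs of the Bounds on Iterate Bias

Write $\zeta_j=\nabla f(x_j;\xi_j)-\nabla F(x_j)$ and $\Delta_j=x_j-z_j$. Put $t=\eta k$ and $s=\eta\sqrt k\,\sigma$. Let $\mathbb E_j$ denote expectation given the past before step $j$. We use two martingale inequalities.

**(M1)** If $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_8^2\le\|X\|_8^2+7\|Y\|_8^2$. Rio (2009) proves this for real variables. For vectors, take the inner product with an independent standard Gaussian vector.

**(M2)** Real martingale differences satisfy $\mathbb E(\sum d_j)^4\le C\,\mathbb E(\sum\mathbb E_jd_j^2)^2+C\sum\mathbb Ed_j^4$ (Burkholder, 1973).

### A.1 The Spread of SGD

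**Lemma A.1.** *If $Q<\infty$ and $F(x)-F^*\le B$, then $\nabla^2F(x)\succeq-(3Q^2B/2)^{1/3}I$.*

*Proof.* Let $w$ be a unit eigenvector with eigenvalue $-\lambda<0$, signed so that $\langle\nabla F(x),w\rangle\le0$. Taylor's theorem gives

$$F^*\le F(x+2\lambda w/Q)\le F(x)-\frac{2\lambda^3}{3Q^2}.\qquad\square$$

A client can leave the region where this curvature bound applies. The next lemma limits how far it can then travel.

**Lemma A.2.** *If $\eta\le1/H$ and $Hs^2\le B$, then $\|\Delta_k\|_8\le C(\sqrt{tB}+s)$.*

*Proof.* Let $g_j=\nabla F(x_j)$ and $E=\eta\sum_{j<k}\|g_j\|^2$. Since $\nabla F$ is Lipschitz, $\|E\|_4<\infty$. Smoothness gives

$$F(x_{j+1})\le F(x_j)-\tfrac\eta2\|g_j\|^2+d_j+\tfrac{H\eta^2}2\|\zeta_j\|^2,\qquad d_j=-\eta(1-\eta H)\langle g_j,\zeta_j\rangle .$$

Summing and using $F\ge F^*$, we get

$$\tfrac12\|E\|_4\le B+\Big\|\sum d_j\Big\|_4+\tfrac12Hs^2.$$

We have $\sum\mathbb E_jd_j^2\le\eta\sigma^2E$ and $\sum\mathbb E_jd_j^4\le\eta^2\sigma^4E^2$. By (M2),

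$$\Big\|\sum d_j\Big\|_4\le C(\eta\sigma^2\|E\|_4)^{1/2}\le\tfrac14\|E\|_4+C^2\eta\sigma^2.$$

Hence $\|E\|_4=O(B+\eta\sigma^2)$.

Now $\|x_k-x_0\|\le\sqrt{tE}+\eta\|\sum\zeta_j\|$. Using (M1) and $t\eta\sigma^2=s^2$, we obtain $\|x_k-x_0\|_8=O(\sqrt{tB}+s)$. The same argument without noise gives $\|z_k-x_0\|\le\sqrt{2tB}$. $\square$

**Lemma A.3.** *If $\eta\le1/H$ and $Hs^2\le B$, then $\|\Delta_k\|_4\le Cse^{3\rho t}$.*

*Proof.* We have

$$\Delta_{j+1}=(I-\eta S_j)\Delta_j-\eta\zeta_j,\qquad S_j=\int_0^1\nabla^2F(z_j+\alpha\Delta_j)\,d\alpha .$$

If $\rho=H$, set $T=\infty$. Otherwise put $\ell=\rho/Q$, so that $B=\rho\ell^2$, and let $T$ be the first $j$ with $\|\Delta_j\|>\ell$.

Gradient descent does not increase $F$, so Lemma A.1 applies at $z_j$ when $\rho<H$. In both cases, $-2\rho I\preceq S_j\preceq HI$ for $j<T$. By (M1),

$$\|\Delta_{(j+1)\wedge T}\|_8^2\le(1+2\eta\rho)^2\|\Delta_{j\wedge T}\|_8^2+7\eta^2\sigma^2 .$$

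Therefore $\|\Delta_{k\wedge T}\|_8\le b:=\sqrt7\,se^{2\rho t}$. This finishes the case $\rho=H$.

In the other case, Markov's inequality gives $\Pr(T<k)\le(b/\ell)^8$. Hölder's inequality then gives

$$\|\Delta_k\|_4\le b+\|\Delta_k\|_8\Pr(T<k)^{1/8}\le b\,(1+\|\Delta_k\|_8/\ell).$$

Since $s^2\le B/H\le\ell^2$, Lemma A.2 yields $\|\Delta_k\|_8/\ell\le C(1+\sqrt{\rho t})\le2Ce^{\rho t}$. $\square$

### A.2 Proof of Theorem 2.1

Write $\nabla F(x_j)=\nabla F(z_j)+\nabla^2F(z_j)\Delta_j+e_j$, where

$$\|e_j\|\le\min\{2H\|\Delta_j\|,\ \tfrac Q2\|\Delta_j\|^2\}.$$

Then

$$\mathbb E\Delta_{j+1}=(I-\eta\nabla^2F(z_j))\,\mathbb E\Delta_j-\eta\,\mathbb Ee_j .$$

The matrix has norm at most $1+2\eta\rho$. By Lemma A.3,

$$\|\mathbb E\Delta_k\|\le Cte^{2\rho t}\min\{Hse^{3\rho t},\ Qs^2e^{6\rho t}\}.\qquad\square$$

### A.3 Proof of Theorem 2.2

Both of our lower bounds use **orthogonal noise**. Let $\mathbf e_0,\dots,\mathbf e_N$ be the standard basis of $\mathbb R^{N+1}$. The noise is $\pm\sigma\mathbf e_J$, with a uniform sign and an independent uniform index $J\in\{1,\dots,N\}$. Let $\mathcal O$ be the event that all sampled indices are distinct. If $L$ samples are drawn and $N=50L^2$, then $\Pr(\mathcal O)\ge0.99$.

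Put $\ell=\rho/Q$. For $u\in\mathbb R$ and $y\in\mathbb R^{N+1}$, define

$$F(\ell u,\ell y)=-\kappa B\,(1-e^{-\|y\|^2})(2+\tanh u),$$

and add orthogonal noise to the second block of the gradient. Assumption 1 holds for a small absolute constant $\kappa$. We start at the origin, which is stationary, so $z_k=0$.

Let $h=\kappa\eta\rho\le1$ and $\omega=\eta\sigma/\ell$. Note that $k\omega^2\le1$. With $V_j=\|y_j\|^2$,

$$u_{j+1}=u_j+h(1-e^{-V_j})\operatorname{sech}^2u_j,$$

so $u_j$ is always nondecreasing. On $\mathcal O$,

$$V_{j+1}=\big(1+2he^{-V_j}(2+\tanh u_j)\big)^2V_j+\omega^2 .$$

Thus $V_j$ is nondecreasing, and $V_{j+1}\ge e^hV_j+\omega^2$ while $V_j\le1$. By the arithmetic–geometric mean inequality,

$$V_j\ge\min\{1,\ \omega^2je^{h(j-1)/2}\}.$$

Sum the increments of $u$ over $\lfloor k/2\rfloor\le j<k$. Either $u_k\ge1$, or

$$u_k\ge c\,hk\min\{1,\ k\omega^2e^{hk/6}\}.$$

If $hk\le1$, then $k\omega^2e^{hk/6}\le2$. So whether $hk\le 1$ or $hk>1$, on $\mathcal O$ we have

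$$u_k\ge c\min\{1,\ hk^2\omega^2e^{hk/6}\}.$$

Outside $\mathcal O$ we still have $u_k\ge0$. Take expectations and use $\ell hk^2\omega^2=\kappa\eta^3k^2Q\sigma^2$. $\square$

## Appendix B: Proof of Theorem 3.1

### B.1 Radial Blocks

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Fix a smooth compactly supported $\phi$ with $\phi(u)=u$ on $[-1,11]$. The potentials below are written for $u\in[-1,11]$. They are extended to all $u$ by substituting $\phi(u)$ for $u$.

Given a potential $\Phi(u,v)$ and parameters $\lambda,\ell>0$ and $n\ge1$, a *radial block* is the function

$$(\ell\sqrt n\,u,\ \ell y)\longmapsto\lambda\ell^2\,\Phi(u,\|y\|).$$

It starts at the origin and receives orthogonal noise in its second argument.

In our potentials, each function of $v$ is constant or a multiple of $v^2$, both near zero and for large $v$. The only unbounded term is a summand $v^2/2$. Hence, with constants independent of $N$, the block has

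$$\text{Hessian }O(\lambda),\qquad\text{third derivative }O(\lambda/\ell),\qquad\text{initial gap }O(\lambda\ell^2).\tag{6}$$

Its gradient has norm at least $\lambda\ell\max\{|\Phi_u|/\sqrt n,\ |\Phi_v|\}$.

Put $h=\eta\lambda$ and $\omega=\eta\sigma/\ell$. We work on the event $\mathcal O$ for all $MKR$ samples, which does not depend on $\eta$. A local step multiplies $y$ by a scalar and adds a new orthogonal vector of length $\omega$. So with $v=\|y\|$,

$$u^+=u-\frac hn\Phi_u(u,v),\qquad(v^+)^2=\big(v-h\Phi_v(u,v)\big)^2+\omega^2.\tag{7}$$

In particular, all clients share the same values of $(u,v)$. Below, $h_0\le0.1$ is a sufficiently small absolute constant.

### B.2 The Drift Block

Define

$$\Psi(u,v)=\tfrac12v^2-u+\chi(v)\big(u+\tfrac12u^2\big),\qquad A=2+8\sup\chi'\ge10 .$$

The drift block uses this potential with $\lambda=\epsilon/\delta$, $\ell=\delta$ and $n=1$.

**Lemma B.1.** *Suppose $K\ge2$, $h\le h_0$, $\tau^2\nu^2\ge32\delta^2$ and $\eta\sigma^2\ge8A\epsilon\delta$. Then the drift block has gradient norm at least $\epsilon$ at every averaged iterate.*

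*Proof.* Suppose $u\in[0,2]$. If $v\le1$ then $\Psi_u=-1$, and if $v\ge1$ then $\Psi_v\ge1$. So it suffices to show that $u$ stays in $[0,2]$.

The hypotheses say that $K\omega^2\ge32$ and $\omega^2\ge8Ah$. We may assume $Ah\le1$. While $u\in[0,2]$ we have $\Psi_v\le Av/2$, and hence

$$(v^+)^2\ge(1-Ah)v^2+\omega^2.$$

Thus $v^2$ gains at least $\omega^2/2$ per step until $v\ge2$, and after that $v\ge2$ persists. This takes at most $k_0=\lceil8/\omega^2\rceil$ steps. Note that

$$k_0\le\lceil K/4\rceil\le K/2,\qquad hk_0\le1/A+h\le1.$$

Next, $u^+=u+h(1-\chi(v))-h\chi(v)u$. In a round that starts with $u\in[0,1]$, we therefore have $0\le u\le1+hk_0\le2$ throughout. The round ends with

$$u\le(1+hk_0)(1-h)^{K-k_0}\le(1+hk_0)e^{-hk_0}\le1 .$$

Induction over rounds completes the proof. $\square$

### B.3 The Trap

Let $a(u)=1-2\chi(u-1)$, which equals $1$ for $u\le2$ and $-1$ for $u\ge3$. Let $\beta(v)=\chi(v-8)$, which equals $0$ for $v\le9$ and $1$ for $v\ge10$. Define

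$$\Phi(u,v)=(1-\beta(v))\big(-u+\tfrac12a(u)v^2\big)+\tfrac12\beta(v)u^2+W(v).$$

Here $W$ is a fixed smooth function with the following properties.

- It vanishes on $[0,8]$ and is nonincreasing on $[8,10]$.
- It is steep enough on $[9,10]$ that $\Phi_v\le-1$ on $[0,10]\times[9,10]$.
- It satisfies $W'(11)=1$ and is constant on $[12,\infty)$.

**Lemma B.2.** *Let $\theta=\omega^2/h$. Suppose $M\ge2$, $h\le h_0$, $n\ge10$, $hK\ge9n$ and $e^{-n}\le\theta\le1$. Then every averaged iterate has $u\in[0,10]$ and $\|\bar y\|\le8$. The gradient of the block there has norm at least $\lambda\ell/\sqrt n$.*

*Proof.* Choose $h_0$ so that $h|\Phi_{vv}|\le1$ and $h|\Phi_u|\le1$ everywhere. Then $v-h\Phi_v$ is nondecreasing in $v$ and vanishes at $v=0$. So $v^+$ in (7) is nondecreasing in $v$.

Evaluate (7) at $v=8,9,10,11$ and use $\omega^2\le h$. For $u\in[0,10]$ this gives:

- (i) The condition $v\le11$ is preserved. If $u\le2$, so is $v\le8$.
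- (ii) The conditions $v\ge9$ and $v\ge10$ are preserved. Also $v^+\ge v+h$ for $v\in[9,10]$.

The motion of $u$ is governed by

$$-\Phi_u=(1-\beta)\big(1-\tfrac12a'(u)v^2\big)-\beta u.\tag{8}$$

This is always at least $-u$, and it equals $-u$ for $v\ge10$. It is at least $1$ for $v\le9$, and at most $1$ for $u\ge3$.

Consider a round that starts with $u_0\in[0,1]$ and $v_0\le8$. Put $m=\lceil n/h\rceil$, so that $K\ge8m$. A step from $u\le3$ ends at $u\le4$, and a step from $u\ge3$ gains at most $h/n$. Hence

$$0\le u_k\le4+kh/n\le10\qquad(k\le5m).$$

Write a client's vector as $y_k=p_k+q_k$. Here $p_k$ is a multiple of the common starting vector, and $q_k$ lies in the span of this client's noise from the current round. All clients have the same $p_k$ and the same $\|q_k\|$. By orthogonality,

$$\|\bar y_k\|^2=\|p_k\|^2+\|q_k\|^2/M.\tag{9}$$

*Forgetting.* For $k<m$, induction using (i) and (8) gives $u_k=u_0+kh/n<2$ and $v_{k+1}\le8$. Each of these steps multiplies $y$ by $1-h$ before adding noise. Hence

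$$\|p_m\|^2\le64e^{-2n},\qquad\|q_m\|^2=\omega^2\sum_{j<m}(1-h)^{2j}\ge\frac\theta3 .$$

So $\|p_m\|^2/\|q_m\|^2\le192e^{-n}<0.01$.

Later steps multiply $p$ and $q$ by the same scalar and then enlarge $q$. The ratio therefore stays below $0.01$. As long as $v_k\le11$, equation (9) gives

$$\|\bar y_k\|^2\le0.51\cdot121<64\qquad(k\ge m).$$

For $k\le m$ we have $\|\bar y_k\|\le v_k\le8$ directly.

*Splitting.* Suppose that $v_k<9$ for all $k\le4m$. By (8), $u_k\ge3$ for $3m\le k\le4m$. On these steps $\Phi_v\le-v$, so

$$v_{4m}^2\ge\omega^2\sum_{j<m}(1+h)^{2j}\ge\frac\theta3\big(e^{1.9n}-1\big)>81 .$$

This is a contradiction. By (ii), we conclude that $v_{4m}\ge9$ and $v_{5m}\ge10$.

*Rewinding.* From step $5m$ on, we have $v\in[10,11]$ and $u^+=(1-h/n)u$. Since $K\ge8m$, it follows that $0\le u_K\le10e^{-3}<1$.

The next round thus starts with $u\in[0,1]$ and $\|\bar y\|\le8$, and the argument repeats. By (8), $\Phi_u\le-1$ at every averaged iterate. $\square$

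### B.4 Combining the Blocks

It suffices to assume $H\delta^2\le B$ and to construct an instance with parameters $C_0H,C_0Q,C_0B,C_0\sigma$, for an absolute constant $C_0$. We can then apply the construction to $(H,Q,B,\sigma)/C_0$. This changes the hypotheses of the theorem only by constant factors.

Call the four terms in (3) $T_1,\dots,T_4$, and let $T$ be the largest. The objective is the sum of the following blocks, on disjoint coordinates.

1. **The ramp** $w\mapsto-B\phi(\epsilon w/B)$, started at $0$, without noise.
2. **The bowl** $y\mapsto\frac{H_0}2\|y\|^2$ with $H_0=2H/h_0$, started at $(\epsilon/H_0)\mathbf e_0$, with orthogonal noise.
3. **The drift block.**
4. **The trap**, included only if $T=T_4$, with

$$\lambda=\rho,\qquad\ell=\frac{\sqrt{8A}}\rho\max\Big\{\epsilon\sqrt\Lambda,\frac{\rho^2}Q\Big\},\qquad n=(10+\log 8A)\Lambda .$$

The noisy blocks use the same sample, so the noise has norm at most $\sqrt3\sigma$.

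**Assumption 1 holds.** The ramp has second derivative $O(\epsilon^2/B)=O(H)$ and third derivative $O(\epsilon^3/B^2)=O(Q)$. The bowl has initial gap at most $B$.

For the drift block, apply (6) together with $\epsilon/\delta\le H$, $\epsilon/\delta^2\le Q$ and $\epsilon\delta\le H\delta^2\le B$.

If the trap is included, then (3) and $R\ge1$ imply $\epsilon^2\Lambda\le\rho B$. Hence $\rho\ell^2=O(B)$. Also $\rho\le H$ and $\rho/\ell\le Q$, so (6) applies again.

**Every step size fails.** If $\tau R\epsilon^2\le B$, the iterates stay on the linear part of the ramp, where the gradient has norm $\epsilon$. Otherwise (3) gives

$$\tau T\ge C_*:=\frac1{4c},$$

and $C_*$ can be made as large as we wish.

On the bowl, the averaged iterate satisfies

$$\|\bar y^+\|^2=(1-\eta H_0)^2\|\bar y\|^2+\eta^2\sigma^2/M.$$

If $\eta\ge h_0/H$, the first factor is at least $1$. If $\eta\ge M\epsilon^2/(H\sigma^2)$, the last term is at least $2\eta H_0(\epsilon/H_0)^2$. In either case $\|\bar y\|\ge\epsilon/H_0$ persists, so the gradient norm stays at least $\epsilon$.

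This settles the cases $T=T_1$ and $T=T_2$. In the remaining cases it lets us assume $\eta\le h_0/H$, so that $h\le h_0$ in both radial blocks.

*Case $T=T_3$.* By (2), $T_3\ge T_4$ means $\nu\Lambda\ge\sqrt{\epsilon\Gamma}$. If $\nu\le\Gamma$, then $\Lambda\le2\sqrt{\Gamma/\nu}$, which gives $\nu\ge\epsilon/4$. If $\nu>\Gamma$, then $\nu\ge\epsilon/4$ is immediate. Therefore

$$\tau\nu\ge C_*\delta,\qquad\eta\sigma^2=\tau\nu^2\ge C_*\epsilon\delta/4,$$

and Lemma B.1 applies.

*Case $T=T_4$.* For the trap, $hK=\rho\tau\ge C_*\Lambda\ge9n$. Also

$$\theta=\frac{\eta\sigma^2}{\rho\ell^2}=\frac{\rho\tau\,\nu^2}{(\rho\ell)^2}\ge\frac{\nu^2}{8A\Lambda\Gamma^2}\ge\frac{e^{-3\Lambda}}{8A}\ge e^{-n}.$$

If $\theta\le1$, Lemma B.2 gives gradient norm at least $\rho\ell/\sqrt n\ge\epsilon$.

If $\theta>1$, we use $\rho\ell\ge\sqrt{8A}\,\Gamma$ and (2) to get

$$\eta\sigma^2>\rho\ell^2\ge8A\epsilon\delta,\qquad\tau^2\nu^2=\tau\eta\sigma^2>\rho\tau\ell^2\ge32\delta^2 .$$

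Then Lemma B.1 applies. This proves Theorem 3.1. $\square$

## Appendix C: Proofs of the Upper Bounds

In both theorems, $\tau R\epsilon^2=100B$. The hypothesis on $R$ says that $\tau$ times each term in parentheses is at most $c=100/C$. We may take $c$ as small as we wish.

### C.1 Proof of Theorem 4.1

We first claim that

$$\tau\nu e^{15\rho\tau}\le4c\delta.\tag{10}$$

Put $X=\rho\delta/\nu$ and $\alpha=\rho\tau$. By (2), $\alpha\le c\min\{X,\log(e+X)\}$. Assume $c\le1/30$. If $X\le1$, then $\alpha e^{15\alpha}\le2cX$. If $X\ge1$, then

$$\alpha e^{15\alpha}\le c\log(e+X)\sqrt{e+X}\le4cX.$$

This proves (10).

Condition on the start of a round with $F(x^{(r,0)})-F^*\le100B$. Let $z_k$ be gradient descent from that point. By (10), $H\tau^2\nu^2\le H\delta^2\le B$.

Apply Lemma A.3 with $100B$ in place of $B$. This multiplies $\rho$ by at most $5$. For small $c$, (10) then gives

$$\|x_m^{(r,k)}-z_k\|_4\le\delta/10\qquad\text{for all }m,k.$$

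Drop the superscripts, and set

$$V=\frac1M\sum_m\|x_m-\bar x\|^2,\qquad e=\frac1M\sum_m\nabla F(x_m)-\nabla F(\bar x).$$

The linear terms cancel in the Taylor expansion about $\bar x$. Together with smoothness, this gives

$$\|e\|^2\le\min\{H^2V,\ Q^2V^2/4\}.\tag{11}$$

Since $V\le\frac1M\sum_m\|x_m-z_k\|^2$, we have $\mathbb EV^2\le(\delta/10)^4$. For either value of $\delta$ in (1), it follows that $\mathbb E\|e\|^2\le\epsilon^2/100$.

As $\eta\le1/H$, smoothness gives

$$\mathbb EF(\bar x^{+})\le\mathbb EF(\bar x)-\frac\eta2\mathbb E\|\nabla F(\bar x)\|^2+\frac\eta2\mathbb E\|e\|^2+\frac{H\eta^2\sigma^2}{2M}.$$

Over the round, the last two terms sum to at most $\tau\epsilon^2/100=B/R$.

Let $T$ be the first $r<R$ with $F(x^{(r,0)})-F^*>100B$, and let $T=R$ if there is none. Summing over the rounds $r<T$ gives

$$\mathbb E\big[F(x^{(T,0)})-F^*\big]+\frac\eta2\,\mathbb E\sum_{r<T}\sum_{k<K}\|\nabla F(\bar x^{(r,k)})\|^2\le2B .$$

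Hence $\Pr(T<R)\le0.02$ and $\mathbb E[\|\nabla F(\hat x)\|^2\mathbf 1_{T=R}]\le0.04\epsilon^2$. By Markov's inequality, the failure probability is at most $0.06$. $\square$

### C.2 Proof of Theorem 4.3

Fix a round and move its starting point to the origin. Let

$$q(x)=\langle\nabla F(0),x\rangle+\tfrac12x^\top\nabla^2F(0)x,$$

and let $P$ be the positive part of $\nabla^2F(0)$. Split $x=x^++x^-$ along the positive and nonpositive eigenspaces. Then $q(x)=q_+(x^+)+q_-(x^-)$, where $q_+$ is convex and $q_-$ is concave.

For the analysis, continue every client's SGD for all $K$ steps. For a given client, write $x_j$ and $\zeta_j$ for its iterates and noise, and put $g_j=\nabla q_-(x_j^-)$. Bars denote averages over clients, and $G_j=\nabla F(\bar x_j)$.

**Concentration.** We use two facts.

- Vector martingale differences with $\|d_j\|\le b_j$, for deterministic $b_j$, satisfy $\|\sum d_j\|^2\le2\iota\sum b_j^2$ with probability at least $1-2e^{-\iota}$ (Pinelis, 1994).
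- If real $d_j$ satisfy $\mathbb E_je^{\lambda d_j}\le e^{\lambda^2b_j^2/2}$ with predictable $b_j$ and $\lambda>0$, then $\sum d_j\le\frac\lambda2\sum b_j^2+\iota/\lambda$ with probability at least $1-e^{-\iota}$. This is Markov's inequality for the exponential supermartingale.

Note that

$$\|P^{1/2}(I-\eta P)^i\|^2\le\frac1{\eta(i+1)}.\tag{12}$$

Put $\psi_k=\eta\sum_{j<k}(I-\eta P)^{k-1-j}\zeta_j$. Combine the two facts with Hoeffding's lemma and a union bound. With probability at least $1-8MKRe^{-\iota}\ge0.99$, the following hold for all rounds, clients and steps:

$$\|\psi_k\|^2\le2\iota\eta^2k\sigma^2,\qquad\|P^{1/2}\psi_k\|^2\le2\iota^2\eta\sigma^2,\qquad\|\bar\zeta_k\|^2\le2\iota\sigma^2/M,$$

$$-\sum_{j<k}\langle g_j,\zeta_j\rangle\le\frac14\sum_{j<k}\|g_j\|^2+2\iota\sigma^2,\qquad
-\sum_{j<K}\langle G_j,\bar\zeta_j\rangle\le\frac14\sum_{j<K}\|G_j\|^2+\frac{2\iota\sigma^2}M .$$

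We work on this event.

**Rounds in which a client stops.** Suppose the adopted client stops at step $k$. Put $t=\eta k$ and $Z=\iota^2\eta\sigma^2+\tau\epsilon^2$. For $j<k$, the error $e_j=\nabla F(x_j)-\nabla q(x_j)$ has norm at most $QD^2/2\le\epsilon$. Define

$$w=-\eta\sum_{j<k}(I-\eta P)^{k-1-j}(\zeta_j+e_j).$$

By (12) and the bounds on $\psi_k$,

$$\|w\|^2/t+\|P^{1/2}w\|^2=O(Z).$$

On the convex subspace, $x_k^+=z+w^+$, where $z$ is the $k$-th gradient descent iterate for $q_+$. The descent inequality gives $q_+(z)\le-\|z\|^2/(2t)$. Along each eigenvector, the gradient keeps its sign and shrinks, so $\|\nabla q_+(z)\|\le\|z\|/t$. Expanding $q_+$ about $z$, we obtain

$$q_+(x_k^+)\le-\frac{\|z\|^2}{2t}+\frac{\|z\|\|w\|}t+\frac12\|P^{1/2}w\|^2\le-\frac{\|x_k^+\|^2}{8t}+O(Z).$$

On the concave subspace, $x_k^-=-\eta\sum_{j<k} g_j+w^-$. Concavity gives

$$q_-(x_k^-)\le-\eta\sum_{j<k}\langle g_j,g_j+e_j+\zeta_j\rangle\le-\frac\eta2\sum_{j<k}\|g_j\|^2+O(Z)\le-\frac{\|x_k^-\|^2}{4t}+O(Z).$$

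The remainder $F(x_k)-F(0)-q(x_k)$ is at most $\min\{H\|x_k\|^2,\ Q\|x_k\|^3/6\}$. We claim that it is at most $\|x_k\|^2/(16t)$.

For $k=1$ this follows from $\eta H\le1/16$. For $k\ge2$, compare the last step with the first:

$$\|x_k-x_{k-1}\|\le\|x_1\|+\eta HD+2\eta\sigma\le2D.$$

So $\|x_k\|\le3D$, and the claim follows from $\tau QD\le c$.

Finally, $\tau Z=\iota^2\tau^2\nu^2+\tau^2\epsilon^2\le32c^2D^2$. For small $c$, we conclude that

$$F(x_k)-F(0)\le-\frac{D^2}{16\tau}+O(Z)\le-\tau\epsilon^2.\tag{13}$$

**Rounds in which no client stops.** All clients stay within distance $D$ of the origin. So the error $e$ in (11) has norm at most $QD^2/2=\epsilon/32$. Smoothness gives

$$F(\bar x_{j+1})-F(\bar x_j)\le-\eta\langle G_j,G_j+e+\bar\zeta_j\rangle+\frac{3H\eta^2}2\big(\|G_j\|^2+\|e\|^2+\|\bar\zeta_j\|^2\big).$$

Use $-\langle G_j,e\rangle\le\frac18\|G_j\|^2+2\|e\|^2$, the bound $\eta H\le1/16$, and the concentration estimates. Summing over the round gives

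$$F(\bar x_K)-F(0)\le-\frac\eta2\sum_{j<K}\|G_j\|^2+\tau\left(\frac{3\epsilon^2}{1024}+\frac{3\iota H\eta\sigma^2}M+\frac{2\iota\sigma^2}{MK}\right).\tag{14}$$

By the hypotheses, the last term is at most $\tau\epsilon^2/100=B/R$.

**Summing over rounds.** Let $R_s$ be the number of rounds in which a client stops. Adding (13) and (14) over all rounds gives

$$R_s\tau\epsilon^2+\frac\eta2\sum_{\text{other rounds}}\ \sum_{j<K}\|G_j\|^2\le2B .$$

Thus $R_s\le R/50$, and the mean of $\|G_j\|^2$ over the other rounds is at most $0.05\epsilon^2$. By Markov's inequality, the total failure probability is at most $0.06$. $\square$
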